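\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lF}{\underline{F}}
\newcommand{\uF}{\overline{F}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\umu}{\overline{\mu}}
\newcommand{\lE}{\underline{\mathbb{E}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Extremizing distributions of p-boxes]{Extremizing distributions of
p-boxes: arbitrary functions, density bounds and several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Utkin and Destercke described the distribution attaining the lower expectation
over a p-box when the function has alternating local extrema. They left aside
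constraints on the admissible distributions, as well as the multivariate case.
We give an explicit min--max formula for the extremizing distribution, valid for
every p-box. It covers all Borel functions under locally integrable bounds on
the density, all lower semicontinuous functions without such bounds, and
divergence penalties. It also corrects the earlier description, which can fail
when there are two local maxima. For several independent variables and a
function of smoothness $s$, applying the formula to each variable in turn
reaches accuracy $\eps$ from a fixed list of $\exp(\eps^{-2/(2s+1)+o(1)})$
starting points, and no list with a smaller exponent suffices.
\end{abstract}

\maketitle

\section{Introduction}

A p-box records what is known about a real random variable through a lower and
an upper bound on its distribution function. To base a decision on such a model,
one needs the smallest and the largest expectation of a function $h$ that are
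compatible with the bounds. One also wants to see the distributions attaining
them, since a bound is too cautious when it comes from a distribution that
nobody regards as possible.

Utkin and Destercke~\cite{UD} studied these extremizing distributions by linear
programming and by random sets. Their most general result
\cite[Proposition~5]{UD} concerns a continuous $h$ whose local minima and maxima
alternate. It builds the distribution piece by piece, with one equation for each
pair of consecutive minima and with atoms at the minima. They point out that one
may wish to exclude such distributions by further constraints, in the spirit of
the density bounds of Kozine and Krymsky~\cite{KK}, and they postpone the case
of several variables.

The p-box alone is by now well understood. Its lower expectation is a Choquet
integral on any totally preordered space~\cite{TD}. Its extreme points are known
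on finite sets~\cite{MD} and on the line~\cite{YZ}, and on a finite set an
extremizing distribution can be found in one pass over the probability levels
\cite[Appendix~C.2]{VOI}. These results do not cover density bounds, under which
the model is in general no longer a random set. On a finite set, the constrained
problem is a resource allocation problem with nested constraints, for which
there are efficient algorithms~\cite{VGJ,SGH,Girard}. On the line, the related
problem of operating a storage facility has been described through implicit
threshold conditions~\cite{Lesnik}.

Our main result is a closed formula for the extremizing distribution function at
each point of the line (Theorems~\ref{th:chain} and~\ref{th:main}). It allows
discontinuous p-boxes and two-sided density bounds, and it makes no assumption
on the extrema of $h$. It gives the highest and the lowest extremizing
distribution, and so decides uniqueness. The same formula solves problems with a
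divergence penalty. For the p-box alone it repairs \cite[Proposition~5]{UD},
whose pieces need not fit together into a non-decreasing function
(Example~\ref{ex:counter}). We then determine the exact exponent of the number
of starting points from which the formula solves the problem with several
independent variables (Theorem~\ref{th:multi}).

The method draws on several known ideas. In finite dimension, the exchange
property of base polyhedra, and the reduction of a separable convex problem to a
family of threshold problems, are classical~\cite{Fujishige,Bach}. The taut
string is a familiar instance of one path minimizing many functionals at once
(see, e.g.,~\cite{LS}), and Chatterjee~\cite{Chatterjee} found a pointwise
min--max formula for its slopes in the discrete case. Clipped recursions appear
in dynamic programming for that problem~\cite{Johnson}. Their continuous
counterpart is the two-sided Skorokhod reflection, whose explicit expression we
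take from~\cite{KLRS,BKR}. To our knowledge, the representation of the
extremizing distribution by two such reflections is new.

Section~\ref{sec:problem} states the problem and introduces two views of it.
Section~\ref{sec:chain} connects them and proves the general formula.
Section~\ref{sec:uni} applies it to functions of one variable, and
Section~\ref{sec:multi} deals with functions of several variables.

\section{General problem statement}\label{sec:problem}

Let $\lF\le\uF$ be two distribution functions on $\R$, not necessarily
continuous. Let $\Phi$ be the set of Borel probability measures whose
distribution function lies between them. This set is tight and weakly closed,
hence weakly compact. Given Borel measures $\lmu\le\umu$, we consider
\begin{equation}\label{eq:model}
\M=\{P\in\Phi:\lmu\le P\le\umu\},\qquad \lE(h)=\inf_{P\in\M}\int h\dd P .
\end{equation}
Inequalities between measures are meant on all Borel sets. Density bounds
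correspond to absolutely continuous $\lmu$ and $\umu$. The p-box alone
corresponds to $\lmu=0$ and $\umu=\infty$, where $\infty$ is the measure giving
infinite mass to every point. Upper expectations are obtained by changing the
sign of $h$.

A \emph{cut} is one of the sets $\emptyset$, $(-\infty,x)$, $(-\infty,x]$, $\R$.
The letters $C,S,T$ always denote cuts. We write $\lF(C)$ and $\uF(C)$ for the
masses that the two bounding distributions give to $C$, so that $P\in\Phi$ if
and only if $\lF(C)\le P(C)\le\uF(C)$ for all $C$. As the argument of a function
of cuts, $x$ stands for $(-\infty,x]$ and $x^-$ for $(-\infty,x)$.

\subsection{Excess view}

We call a Borel measure $\nu$ \emph{admissible} if every point has either
infinite mass or a neighbourhood of finite mass. Locally finite measures are
admissible, and so is $\infty$. The set $Z$ of infinite atoms of an admissible
measure is closed, and the measure is locally finite on $\R\setminus Z$. The
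\emph{excess} of a finite measure $P$ over $\nu$ is
\[
e_\nu(P)=\sup_{B\text{ Borel}}\bigl(P(B)-\nu(B)\bigr).
\]
Since $\nu$ is outer regular, open sets suffice in this supremum. Hence $e_\nu$
is weakly lower semicontinuous, and the set $K_\nu$ of its minimizers on $\Phi$
is non-empty and compact. We shall replace the minimization of an expectation by
the simultaneous minimization of a family of excesses.

Let $(P-\nu)^+$ be the positive part of $P-\nu$ on $\R\setminus Z$. Let
$(\nu-P)^+$ be its negative part, completed by an infinite atom at each point of
$Z$. When finitely many admissible measures are involved, we can take a
$\sigma$-finite measure $\lambda$ with respect to which each of them has a
density off its infinite atoms. On those atoms we set the density to $+\infty$.
If $p$ and $n$ are the densities of $P$ and $\nu$, then
\begin{equation}\label{eq:density}
e_\nu(P)=\int(p-n)^+\dd\lambda .
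\end{equation}

\subsection{Reflection view}

For an admissible $\nu$ and a cut $C$, define
\begin{align}
L_\nu(C)&=\sup_{S\subseteq C}\min\Bigl\{\lF(S)+\nu(C\setminus S),\
 \inf_{S\subseteq T\subseteq C}\bigl[\uF(T)+\nu(C\setminus T)\bigr]\Bigr\},
 \label{eq:L}\\
R_\nu(C)&=\inf_{S\supseteq C}\max\Bigl\{\uF(S)-\nu(S\setminus C),\
 \sup_{C\subseteq T\subseteq S}\bigl[\lF(T)-\nu(T\setminus C)\bigr]\Bigr\}.
 \label{eq:R}
\end{align}
For finite $\nu$ these are the reflection formulas of~\cite{KLRS,BKR}, up to
changes of sign. The path $L_\nu$ starts from $0$ at $-\infty$ and accumulates
the mass of $\nu$, while being pushed just enough to remain in the p-box. The
path $R_\nu$ starts from $1$ at $+\infty$ and descends in the same way. The
proofs use only the expressions \eqref{eq:L} and \eqref{eq:R}, from which one
reads
\begin{equation}\label{eq:easy}
L_\nu\le\uF,\qquad R_\nu\le\uF,\qquad L_0=\lF,\qquad R_0=L_\infty=\uF .
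\end{equation}
The map $x\mapsto-x$ sends $\Phi$ to another p-box and $\R\setminus C$ to a cut.
It turns the three numbers $P(C)$, $L_\nu(C)$, $R_\nu(C)$ into $1-P(C)$,
$1-R_\nu(C)$, $1-L_\nu(C)$. We refer to this as \emph{symmetry}.

\section{The extremizing distribution}\label{sec:chain}

Three lemmas precede the general result. They all concern one operation. Given
$P\in\Phi$ and admissible measures $\nu'\le\nu''$, a
\emph{$(\nu',\nu'')$-transfer} of $P$ is a measure
\[
P'=P-\tau+\sigma\in\Phi,\qquad 0\le\tau\le(P-\nu')^+,\qquad
0\le\sigma\le(\nu''-P)^+,
\]
where $\tau$ and $\sigma$ have the same mass $\eta>0$.

\begin{lemma}\label{lem:effect}
Let $P'$ be a $(\nu',\nu'')$-transfer of $P$ and let $\nu$ be admissible. If
$\nu\le\nu'$ or $\nu\ge\nu''$, then $e_\nu(P')\le e_\nu(P)$. If
$\nu=\nu'=\nu''$, the inequality is strict.
\end{lemma}

\begin{proof}
We use \eqref{eq:density}. If $\nu\le\nu'$, then $\tau\le(P-\nu)^+$. Removing
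$\tau$ lowers the excess by $\eta$, and adding $\sigma$ afterwards raises it by
at most $\eta$. If $\nu\ge\nu''$, then $\sigma\le(\nu-P)^+$. Adding $\sigma$
leaves the excess unchanged, and removing $\tau$ afterwards cannot raise it. If
both conditions hold, $\tau$ and $\sigma$ are carried by the disjoint sets
$\{p>n\}$ and $\{p<n\}$, so the excess falls by exactly $\eta$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $\nu$ be admissible.
\begin{enumerate}
\item[(a)] Every $P\in\Phi\setminus K_\nu$ has a $(\nu,\nu)$-transfer.
\item[(b)] If $P,Q\in K_\nu$, the pointwise maximum of their distribution
functions defines a member of $K_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take distinct $P,Q\in\Phi$, with densities $p,q$. The measures $(P-Q)^+$ and
$(Q-P)^+$ have the same mass $m>0$. Let $a,b:(0,m)\to\R$ be their quantile
functions, that is, non-decreasing maps sending Lebesgue measure to them. For a
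Borel function $w:(0,m)\to[0,1]$, let $\tau_w$ and $\sigma_w$ be the images of
$w(\gamma)\dd\gamma$ under $a$ and $b$. Then $P_w=P-\tau_w+\sigma_w$ is a
probability measure, $P_1=Q$, and
\begin{equation}\label{eq:Pw}
P_w(C)-P(C)=\int_0^m w\,\bigl(I_C(b)-I_C(a)\bigr)\dd\gamma ,
\end{equation}
where $I_C$ is the indicator of $C$. The sets $\{a\in C\}$ and $\{b\in C\}$ are
initial segments of $(0,m)$, so $I_C(b)-I_C(a)$ does not change sign. Therefore
$P_w(C)$ lies between $P(C)$ and $Q(C)$, and $P_w\in\Phi$.

(a) Take $Q\in K_\nu$. Define
\[
u=\min\Bigl\{1,\frac{(p-n)^+}{p-q}\Bigr\}\ \text{ on }\{p>q\},\qquad
v=\min\Bigl\{1,\frac{(n-p)^+}{q-p}\Bigr\}\ \text{ on }\{q>p\},
\]
and let both functions vanish elsewhere. Pointwise,
\[
(p-n)^+-(q-n)^+=u\,(p-q)^+-(1-v)(q-p)^+ .
\]
Integration gives
\[
0<e_\nu(P)-e_\nu(Q)=\int_0^m\bigl(u(a)+v(b)-1\bigr)\dd\gamma
\le\int_0^m u(a)v(b)\dd\gamma .
\]
For $w=u(a)v(b)$, the measures $\tau_w$ and $\sigma_w$ thus have positive mass.
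Moreover $\tau_w\le u\,(P-Q)^+\le(P-\nu)^+$ and
$\sigma_w\le v\,(Q-P)^+\le(\nu-P)^+$. So $P_w$ is the required transfer.

(b) We may assume $P\ne Q$. Let $w$ be the indicator of $\{b<a\}$. By
\eqref{eq:Pw}, $P_w(C)=\max\{P(C),Q(C)\}$ for all $C$. The densities of $P_w$
and $P_{1-w}$ lie between $p$ and $q$, and their sum is $p+q$. As
$z\mapsto(z-n)^+$ is convex,
\[
e_\nu(P_w)+e_\nu(P_{1-w})\le e_\nu(P)+e_\nu(Q).
\]
Both $P_w$ and $P_{1-w}$ belong to $\Phi$, so both belong to $K_\nu$.
\end{proof}

The last lemma links the two views: the reflected paths detect when mass can be
moved across a given cut.

\begin{lemma}\label{lem:cross}
Let $P\in\Phi$ and let $\nu'\le\nu''$ be admissible. If $L_{\nu''}(C)>P(C)$ and
$R_{\nu'}(C)>P(C)$, then $P$ has a $(\nu',\nu'')$-transfer $P'$ with
$P'(C)>P(C)$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ such that $L_{\nu''}(C)$ and $R_{\nu'}(C)$ both exceed
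$P(C)+\eta$.

\textbf{Adding mass inside $C$.} Let $\kappa=(\nu''-P)^+$. Choose
$S\subseteq C$ for which the minimum in \eqref{eq:L} exceeds $P(C)+\eta$. We
have $\kappa(C\setminus T)\ge\nu''(C\setminus T)-P(C)+P(T)$ for $T\subseteq C$,
and $P(S)\ge\lF(S)$. Hence
\begin{equation}\label{eq:room}
\kappa(C\setminus S)>\eta,\qquad
\kappa(C\setminus T)+\uF(T)-P(T)>\eta\quad(S\subseteq T\subseteq C).
\end{equation}

We may replace $\kappa$ by a finite measure below it and keep \eqref{eq:room}.
Indeed, the cuts between $S$ and $C$ form a complete chain, which is compact in
its order topology. Every finite measure is a continuous function on this chain.
The finite measures $\kappa'\le\kappa$ form an upward directed family whose
supremum on each Borel set is $\kappa$. So the open sets
$\{T:\kappa'(C\setminus T)+\uF(T)-P(T)>\eta\}$ form a directed cover of the
chain, and one of them is the whole chain. Enlarging this $\kappa'$ secures the
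first inequality as well.

Let $\sigma\le\kappa$ consist of the rightmost $\eta$ units of mass of $\kappa$
in $C$. Thus $\sigma(T)=(\eta-\kappa(C\setminus T))^+$ for $T\subseteq C$. By
\eqref{eq:room}, $\sigma(S)=0$ and
\begin{equation}\label{eq:left}
P(T)+\sigma(T)\le\uF(T)\qquad(T\subseteq C).
\end{equation}

\textbf{Removing mass outside $C$.} Let $\pi=(P-\nu')^+$. Consider a cut
$T\supseteq C$ with $\pi(T\setminus C)<\eta$. For $C\subseteq T'\subseteq T$,
\[
\lF(T')-\nu'(T'\setminus C)\le P(T')-\nu'(T'\setminus C)
\le P(C)+\pi(T\setminus C)<P(C)+\eta .
\]
For the choice $S=T$ in \eqref{eq:R}, it must therefore be the first entry of
the maximum that exceeds $P(C)+\eta$. This gives
\begin{equation}\label{eq:slack}
\uF(T)>P(C)+\eta+\nu'(T\setminus C)\ge P(T)+\eta-\pi(T\setminus C).
\end{equation}
For $T=\R$ this is impossible, so $\pi(\R\setminus C)\ge\eta$. Let $\tau\le\pi$
consist of the leftmost $\eta$ units of mass of $\pi$ in $\R\setminus C$. Thus
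$\tau(T)=\min\{\eta,\pi(T\setminus C)\}$ for $T\supseteq C$. Using
\eqref{eq:slack} when $\tau(T)<\eta$, and $P\in\Phi$ otherwise, we get
\begin{equation}\label{eq:right}
P(T)+\eta-\tau(T)\le\uF(T)\qquad(T\supseteq C).
\end{equation}

By \eqref{eq:left} and \eqref{eq:right}, the probability measure
$P'=P-\tau+\sigma$ satisfies $P(T)\le P'(T)\le\uF(T)$ for every $T$. Hence
$P'\in\Phi$, and $P'(C)=P(C)+\eta$.
\end{proof}

\begin{theorem}\label{th:chain}
Let $\mathcal N$ be a non-empty family of admissible measures, totally ordered
by $\le$. Then the set $K=\bigcap_{\nu\in\mathcal N}K_\nu$ is not empty. It has
two members whose distribution functions $F^+$ and $F^-$ are given, for every
$x\in\R$, by
\begin{equation}\label{eq:formula}
\begin{aligned}
F^+(x)&=\inf_{\nu\in\mathcal N}\max\{L_\nu(x),R_\nu(x)\},\\
F^-(x^-)&=\sup_{\nu\in\mathcal N}\min\{L_\nu(x^-),R_\nu(x^-)\}.
\end{aligned}
\end{equation}
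The distribution function of every member of $K$ lies between $F^-$ and $F^+$.
\end{theorem}

\begin{proof}
Let $G(x)$ denote the infimum in \eqref{eq:formula}.

\textbf{Step (1): one measure.} Let $P\in K_\nu$. By Lemmas~\ref{lem:effect}
and~\ref{lem:cross}, the numbers $L_\nu(C)$ and $R_\nu(C)$ cannot both exceed
$P(C)$. By symmetry they cannot both be smaller. So
\begin{equation}\label{eq:sandwich}
\min\{L_\nu(C),R_\nu(C)\}\le P(C)\le\max\{L_\nu(C),R_\nu(C)\}.
\end{equation}
In particular $P((-\infty,x])\le G(x)$ for all $P\in K$.

\textbf{Step (2): finitely many measures.} Take $\nu_1\le\dots\le\nu_k$ in
$\mathcal N$, and let $P$ minimize the lower semicontinuous function
$\sum_je_{\nu_j}$ on $\Phi$. If $P\notin K_{\nu_j}$ for some $j$,
Lemma~\ref{lem:exchange}(a) gives a $(\nu_j,\nu_j)$-transfer. By
Lemma~\ref{lem:effect} it lowers the $j$th term and raises no other, which is
impossible. So the compact set $K'=K_{\nu_1}\cap\dots\cap K_{\nu_k}$ is not
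empty.

\textbf{Step (3): one point.} Fix $C=(-\infty,x]$. As $C$ is closed,
$P\mapsto P(C)$ is upper semicontinuous and has a maximizer $P$ on $K'$. We
claim that $P(C)\ge G(x)$.

Suppose not, and put $\nu_0=0$ and $\nu_{k+1}=\infty$. By \eqref{eq:easy},
\[
L_{\nu_0}(C)\le P(C)<\uF(C)=R_{\nu_0}(C)=L_{\nu_{k+1}}(C).
\]
Hence $\max\{L_{\nu_j}(C),R_{\nu_j}(C)\}>P(C)$ for all $0\le j\le k+1$. The
first index $j$ with $L_{\nu_j}(C)>P(C)$ exists and is at least $1$, and it
satisfies $R_{\nu_{j-1}}(C)>P(C)$. Lemma~\ref{lem:cross} gives a
$(\nu_{j-1},\nu_j)$-transfer $P'$ with $P'(C)>P(C)$. By Lemma~\ref{lem:effect},
$P'\in K'$. This contradicts the choice of $P$.

\textbf{Step (4): all measures and all points.} Consider the closed subsets of
$\Phi$
\[
K_\nu\quad(\nu\in\mathcal N),\qquad
\{P\in\Phi:P((-\infty,x])\ge G(x)\}\quad(x\in\R).
\]
Any finitely many of them have a common member: apply Step~(3) at each point
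involved, take the maximum of the resulting distribution functions, and use
Lemma~\ref{lem:exchange}(b). By compactness all of them have a common member. By
Step~(1) its distribution function equals $G$ and dominates that of every member
of $K$. The statements on $F^-$ follow by symmetry.
\end{proof}

\section{Functions of one variable}\label{sec:uni}

\subsection{Expectations under density bounds}

The random set approach of~\cite{UD} is not available for the model
\eqref{eq:model}. Consider, for instance, all densities on $[0,1]$ bounded by
$3/2$. Each third of the interval has lower probability $0$, and each union of
two thirds has lower probability $1/2$. For a random set, inclusion in these
unions would give three almost surely disjoint events of probability $1/2$.
Theorem~\ref{th:chain} applies nonetheless.

\begin{theorem}\label{th:main}
Let $\umu$ be admissible and $\M\ne\emptyset$. Let $h:\R\to\R$ be a Borel
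function that is lower semicontinuous at each infinite atom of $\umu$, if there
are any. For $t\in[-\infty,\infty]$ put
\[
\nu_t(B)=\umu(B\cap\{h\le t\})+\lmu(B\cap\{h>t\}).
\]
Then
\begin{equation}\label{eq:main}
F^+(x)=\inf_{t\in[-\infty,\infty]}\max\{L_{\nu_t}(x),R_{\nu_t}(x)\}
\end{equation}
is the distribution function of a member of $\M$ that minimizes $P(h>t)$ over
$\M$ for all $t$ simultaneously. The same holds for the function $F^-$ given by
\eqref{eq:formula} for the family $(\nu_t)$.

If $h$ is integrable under every member of $\M$, then
\[
\lE(h)=\int h\dd F^+=\int h\dd F^- ,
\]
and every distribution attaining $\lE(h)$ lies between $F^-$ and $F^+$. It is
therefore unique if and only if $F^-=F^+$.
\end{theorem}

\begin{proof}
The measures $\nu_t$ increase from $\nu_{-\infty}=\lmu$, which is finite, to
$\nu_\infty=\umu$. We check that they are admissible. A point that is not an
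infinite atom of $\umu$ has a neighbourhood of finite $\umu$-measure. An
infinite atom $x$ of $\umu$ is one of $\nu_t$ if $h(x)\le t$. Otherwise $h>t$ on
a neighbourhood of $x$, and $\nu_t=\lmu$ there. Let $K$ be the set given by
Theorem~\ref{th:chain}.

We have $e_{\lmu}(P)\ge1-\lmu(\R)$, with equality exactly when $P\ge\lmu$. We
also have $e_{\umu}(P)\ge0$, with equality exactly when $P\le\umu$. Since
$\M\neq\emptyset$, it follows that $\M=K_{\lmu}\cap K_{\umu}\supseteq K$. As
$K\ne\emptyset$, each $e_{\nu_t}$ has the same minimum on $\M$ as on $\Phi$. For
$P\in\M$,
\[
e_{\nu_t}(P)=P(h>t)-\lmu(h>t).
\]
So $K$ consists exactly of the members of $\M$ that minimize every $P(h>t)$.

In the integrable case,
\[
\int h\dd P=\int_0^\infty P(h>t)\dd t-\int_{-\infty}^0\bigl(1-P(h>t)\bigr)\dd t,
\]
so the members of $K$ attain $\lE(h)$. Conversely, if $P\in\M$ attains $\lE(h)$
and $Q\in K$, then $P(h>t)=Q(h>t)$ for almost every $t$. By right continuity
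this holds for every $t$, and so $P\in K$.
\end{proof}

Semicontinuity cannot simply be dropped at infinite atoms. Among all
distributions on $[0,1]$, none minimizes the expectation of the function equal
to $x$ on $(0,1]$ and to $1$ at $0$.

For locally finite $\umu$, the theorem also covers conditioning on any Borel
event $B$ of positive lower probability. For bounded $h$, the conditional lower
expectation is the zero of $c\mapsto\lE((h-c)I_B)$, by the generalized Bayes
rule~\cite{Walley}. For that value of $c$, formula \eqref{eq:main} applied to
$(h-c)I_B$ gives a distribution attaining it.

\begin{example}
Take the p-box $\lF(x)=1-e^{-0.2x}$, $\uF(x)=1-e^{-0.5x}$ $(x\ge0)$ and the loss
$60-(x-5)^2$ of \cite[Example~3]{UD}. The upper expectation, about $52.74$, is
attained with an atom at $5$. Let us require a density of at most $0.2$, and
apply Theorem~\ref{th:main} to $h(x)=(x-5)^2$. For $t\geq0$, the measure $\nu_t$
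has density $0.2$ on $[5-\sqrt t,5+\sqrt t]$. Let $w\approx0.998$ solve
\[
\uF(5+w)-\lF(5-w)=0.4\,w .
\]
For $t=w^2$, both reflected paths run along the segment joining
$(5-w,\lF(5-w))$ to $(5+w,\uF(5+w))$. For $x<5-w$ and $t=h(x)$, both take the
value $\lF(x)$ at $x$. For $x>5+w$ and $t=h(x)$, both take the value $\uF(x)$.
By \eqref{eq:sandwich} the extremizing distribution is unique: it follows $\lF$,
then the segment, then $\uF$. The upper expected loss becomes about $52.64$.
\end{example}

\subsection{The p-box alone}

Without density bounds the reflections simplify. The value of $\lE(h)$ is then
already given by the random set formula of~\cite{UD}, and our interest is in the
distribution. To keep the notation light we take continuous bounds.

\begin{proposition}\label{pr:plain}
Let $\M=\Phi$, let $\lF$ and $\uF$ be continuous, and let $h$ be lower
semicontinuous. Put
\[
a'_t(x)=\sup\{y\le x:h(y)\le t\},\qquad a''_t(x)=\inf\{y>x:h(y)\le t\},
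\]
with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Then
\[
F^+(x)=\min\Bigl\{\uF(x),\ \inf_t\max\bigl\{\uF(a'_t(x)),\lF(a''_t(x))\bigr\}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Here $\nu_t(B)$ is infinite if $B$ meets $\{h\le t\}$, and zero otherwise. Let
$C=(-\infty,x]$. The minimum in \eqref{eq:L} equals $\lF(S)$ if $C\setminus S$
misses $\{h\le t\}$, and $\uF(a'_t(x))$ otherwise. Treating \eqref{eq:R} in the
same way, we find
\begin{equation}\label{eq:plain}
L_{\nu_t}(x)=\max\{\lF(x),\uF(a'_t(x))\},\qquad
R_{\nu_t}(x)=\min\{\uF(x),\lF(a''_t(x))\}.
\end{equation}
Substitute these in \eqref{eq:main} and use $a'_t(x)\le x\le a''_t(x)$.
\end{proof}

When the two terms of the maximum meet at some $t<h(x)$, with $h$ continuous and
$a',a''$ finite, we recover the conditions $h(a')=h(a'')$ and
$\uF(a')=\lF(a'')$ of~\cite{UD}. The difference is that any number of local
minima may now lie between $a'$ and $a''$. The next example shows that this is
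needed.

\begin{example}\label{ex:counter}
Let $\uF$ and $\lF$ be uniform on $[-5,-1]$ and $[1,5]$, respectively. Let
$h(x)=-\bigl||x|-1\bigr|$ for $|x|\le5$ and $h(x)=|x|-9$ otherwise. The local
minima are $-5,0,5$ and the local maxima are $-1,1$. On $[-5,0]$ and $[0,5]$,
the equations of \cite[Proposition~5]{UD} read $4\alpha_1-4=-1$ and
$-1=-4\alpha_2$. They prescribe the level $3/4$ just to the left of $0$ and the
level $1/4$ just to the right, so the result is not a distribution function.

With $t=-2$, on the other hand, \eqref{eq:plain} gives $L_{\nu_t}=R_{\nu_t}=1/2$
on $(-3,3)$. By \eqref{eq:sandwich} every extremizing distribution equals $1/2$
there, and the minimum at $0$ receives no mass. The function $F^+$ follows $\uF$
up to $-3$ and $\lF$ from $3$ on, and $\lE(h)=-3$.
\end{example}

\subsection{Divergence penalties}

Implausible distributions can also be discouraged by a penalty. Let $P_0$ be a
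reference probability measure. Let $\phi:[0,\infty)\to\R$ be continuous and
convex, with $\phi(z)/z\to\infty$ as $z\to\infty$, and let $\phi'$ be its right
derivative. Put $D(P)=\int\phi(\mathrm dP/\mathrm dP_0)\dd P_0$ if $P\ll P_0$,
and $D(P)=\infty$ otherwise.

\begin{proposition}\label{pr:penalty}
Let $h$ be Borel and bounded below. For $t\in\R$, let $n_t(x)$ be the length of
the interval $\{z>0:h(x)+\phi'(z)\le t\}$, and let $\nu_t=n_tP_0$. Then the
distribution $F^+$ given by \eqref{eq:formula} for the family $(\nu_t)$
minimizes $\int h\dd P+D(P)$ over $\Phi$.
\end{proposition}

\begin{proof}
Each $n_t$ is bounded and $n_t$ increases with $t$, so Theorem~\ref{th:chain}
applies. By Fubini's theorem, for all $x\in\R$ and $z\ge0$,
\[
h(x)z+\phi(z)-\phi(0)=\int_0^\infty(z-n_t(x))^+\dd t
-\int_{-\infty}^0\min\{z,n_t(x)\}\dd t .
\]
The last integral is at most the finite constant
$\int_0^\infty(-\inf h-\phi'(y))^+\dd y$. For $P\ll P_0$, take
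$z=\mathrm dP/\mathrm dP_0$ and integrate to get
\[
\int h\dd P+D(P)=\phi(0)+\int_0^\infty e_{\nu_t}(P)\dd t
-\int_{-\infty}^0\bigl(1-e_{\nu_t}(P)\bigr)\dd t .
\]
If $P$ has a singular part of mass $m>0$, then $e_{\nu_t}(P)\ge m$ for all $t$,
while the last integral obeys the same bound. Both sides are then $+\infty$. The
identity thus holds on all of $\Phi$, and $F^+$ minimizes every $e_{\nu_t}$.
\end{proof}

If $F^+$ has finite divergence $D_0$, it consequently attains the lower
expectation of $h$ over $\{P\in\Phi:D(P)\le D_0\}$ whenever the penalized
minimum is finite. For $\phi(z)=\theta z\log z$ with $\theta>0$, the measures
$\nu_t$ are the positive multiples of $e^{-h/\theta}P_0$.

\section{Functions of several variables}\label{sec:multi}

Consider $d\ge2$ independent variables with values in $[0,1]$, described by
p-boxes $\Phi_1,\dots,\Phi_d$. For continuous $h$, the lower expectation under
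strong independence is
\[
\lE(h)=\min_{P_i\in\Phi_i}H(P_1,\dots,P_d),\qquad
H(P_1,\dots,P_d)=\int h\dd P_1\cdots\mathrm dP_d .
\]
Fix $s>0$ and put $r=\lceil s\rceil-1$. Let $\mathcal H^s$ be the set of
functions on $[0,1]^d$ whose partial derivatives of order at most $r$ are
bounded by $1$, those of order $r$ being H\"older continuous with exponent $s-r$
and constant $1$. In this section, constants depend only on $d$ and $s$.

A \emph{start} is a tuple $(Q_1,\dots,Q_{d-1})$ of probability measures on
$[0,1]$, which need not belong to the p-boxes. A \emph{sweep} updates the
coordinates $i=d,d-1,\dots,1$ in this order. Each update sets the $i$th measure
to a minimizer of $H$ over $\Phi_i$, the others being fixed.
Theorem~\ref{th:main} provides such a minimizer, and ties may be broken in any
way. Sweeps can stall away from the minimum, so we ask how many starts are
needed.

The first ingredient is a sparse approximation by stratified sampling. The
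technique goes back to Makovoz~\cite{Makovoz}, and its rate is familiar from the
entropy of convex hulls~\cite{BP,SX}. Enumerating sparse strategies is an idea
from the computation of equilibria~\cite{LMM}.

\begin{lemma}\label{lem:sparse}
For $N\ge2$ there is an explicit set $\mathcal Q_N$ of $\exp(O(N\log N))$
probability measures on $[0,1]$ with the following property. For every
$h\in\mathcal H^s$, every $i$ and every probability measure $P$ on $[0,1]$, some
$Q\in\mathcal Q_N$ satisfies
\[
\Bigl|\int h(x_1,\dots,x_d)\,(P-Q)(\mathrm dx_i)\Bigr|
=O\bigl(N^{-s-1/2}\sqrt{\log N}\bigr)
\]
uniformly in the other coordinates.
\end{lemma}

\begin{proof}
Let $W=N^k$, where $k=\lceil(s+2)/\min\{s,1\}\rceil$. Let $\mathcal Q_N$ consist
of the probability measures with at most $2N(r+1)$ atoms, whose positions and
weights are multiples of $1/W$. Moving the coordinates to multiples of $1/W$
changes $h$ by $O(N^{-s-2})$. We may therefore assume that $P$ is carried by
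this grid, and consider only grid values of the other coordinates.

Partition $[0,1]$ into $N$ intervals of length $1/N$. If an interval has mass
$p>0$, write the restriction of $P$ to it as a sum of $\lceil Np\rceil$ equal
measures. This decomposes $P$ into at most $2N$ pieces, each of mass at most
$1/N$. For a piece $\rho$, consider the non-negative measures on the grid points
of its interval that have the same moments of orders $0,\dots,r$ as $\rho$. They
form a polytope whose vertices have at most $r+1$ atoms. Hence $\rho$ is the
mean of a random vertex $\hat\rho$. Choose these vertices independently.

Fix the other coordinates. On each interval, $h$ is within $N^{-s}$ of a
polynomial of degree at most $r$ in $x_i$, by Taylor's theorem. So the variables
$\int h\dd(\hat\rho-\rho)$ are independent, centred and bounded by $2N^{-s-1}$.
By Hoeffding's inequality, their sum exceeds $y$ in absolute value with
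probability at most $2\exp(-y^2N^{2s+1}/16)$. A union bound over the
$(W+1)^{d-1}$ grid values shows that some realization of $\sum\hat\rho$ has the
required accuracy. Rounding its weights, with total mass kept equal to $1$, adds
an error $O(N/W)$.
\end{proof}

\begin{theorem}\label{th:multi}
Let $\beta=2/(2s+1)$. There are constants $c_1,c_2>0$ such that the following
holds for all sufficiently small $\eps>0$.
\begin{enumerate}
\item[(i)] There is an explicit list of at most
$\exp\bigl(c_1\eps^{-\beta}\log^2(1/\eps)\bigr)$ starts such that, for all
p-boxes and all $h\in\mathcal H^s$, a single sweep from one of them ends with
$H\le\lE(h)+\eps$.
\item[(ii)] There are continuous p-boxes with the following property. For every
list of at most $\exp\bigl(c_2\eps^{-\beta}/\log(1/\eps)\bigr)$ starts, there is
$h\in\mathcal H^s$ for which any number of sweeps, from any start in the list,
ends with $H>\lE(h)+\eps$.
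\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof of (i)}]
Take the list $\mathcal Q_N^{d-1}$, and let $\delta$ be the error bound of
Lemma~\ref{lem:sparse}. Let $(P_1^*,\dots,P_d^*)$ attain $\lE(h)$, and start
from the approximations $Q_i$ of $P_i^*$ given by the lemma. Exchanging $Q_i$
and $P_i^*$ changes $H$ by at most $\delta$, whatever the other measures are.
After the first update, the value is at most
\[
H(Q_1,\dots,Q_{d-1},P_d^*)\le\lE(h)+(d-1)\delta .
\]
Each later update does at least as well as replacing $Q_i$ by $P_i^*$, so it
raises $H$ by at most $\delta$. The sweep ends with
$H\le\lE(h)+2(d-1)\delta$. It remains to take for $N$ a large constant multiple
of $(\eps^{-2}\log(1/\eps))^{1/(2s+1)}$, rounded up.
\end{proof}

\begin{proof}[\textbf{Proof of (ii)}]
The function will depend only on the last two coordinates, so we may assume
$d=2$. We hide a good pair of distributions in a Gaussian matrix with a rank-one
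perturbation. Let $N$ be large.

\textbf{Step (1): the p-box and the function.} Divide $[0,1]$ into $N$ equal
cells. In each cell, let $\uF$ rise linearly by $1/N$ on the first quarter and
$\lF$ on the last quarter, both being constant elsewhere. Use this p-box for all
variables. Its members give mass $1/N$ to each cell, and these masses can be
placed freely in the closed middle halves of the cells.

Let $b(x)=(4x(1-x))^{r+2}$ on $[0,1]$ and $b=0$ elsewhere. Put
$\psi(x)=b(2x)-b(2x-1)$ and $\psi_i(x)=\psi(Nx-i+1)$ for $1\le i\le N$. Both
$\psi$ and $|\psi|$ are of class $C^{r+1}$ and bounded by $1$, and $\psi$ takes
the values $1,0,-1$ at $1/4,1/2,3/4$. For an $N\times N$ matrix $A$ with entries
bounded by $3\sqrt{\log N}$, let
\begin{equation}\label{eq:hard}
h(x,y)=\theta\Bigl[\frac{40}{\sqrt N}\sum_i\bigl(|\psi_i(x)|+|\psi_i(y)|\bigr)
-\sum_{i,j}A_{ij}\psi_i(x)\psi_j(y)\Bigr].
\end{equation}
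The derivatives of order $k\le r+1$ of the bracket are $O(N^k\sqrt{\log N})$.
Since $\min\{N^r,N^{r+1}z\}\le N^sz^{s-r}$ for $z\ge0$, we have
$h\in\mathcal H^s$ for $\theta=c_3N^{-s}/\sqrt{\log N}$ with a small constant
$c_3>0$.

\textbf{Step (2): the updates.} To a pair $(P_1,P_2)$ attach the vectors
$\xi_i=N\int\psi_i\dd P_1$ and $\zeta_j=N\int\psi_j\dd P_2$. For members of the
p-box they lie in $[-1,1]^N$. An update of $P_2$ minimizes the integral of
$40\sqrt N|\psi_j|-(A^\top\xi)_j\psi_j$ in each cell $j$ separately. It yields
\[
\zeta_j=\begin{cases}
0&\text{if }|(A^\top\xi)_j|<40\sqrt N,\\
\operatorname{sign}(A^\top\xi)_j&\text{if }|(A^\top\xi)_j|>40\sqrt N.
\end{cases}
\]
An update of $P_1$ acts in the same way on $A\zeta$.

\textbf{Step (3): the matrix.} Let $A=G+100N^{-1/2}uv^\top$. Here $G$ has
independent standard Gaussian entries, and $u,v$ are uniform on $\{-1,1\}^N$,
all three being independent. The operator norm of $G$ exceeds $3\sqrt N$ with
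probability at most $e^{-N/2}$ \cite[Theorem~II.13]{DS}. By a union bound, the
entries of $A$ are bounded by $3\sqrt{\log N}$ with probability tending to $1$.
Call $\zeta\in[-1,1]^N$ \emph{blind} if $|\langle\zeta,v\rangle|\le N/100$, and
call $\xi\in[-1,1]^N$ blind if $|\langle\xi,u\rangle|\le N/100$.

Fix a start, with vector $\xi$. We claim that the first update gives a blind
$\zeta$, except with probability $4e^{-c_4N}$ for an absolute constant $c_4>0$.
If $\xi=0$, then $\zeta=0$. Otherwise
\[
(A^\top\xi)_j=\|\xi\|_2\,(g_j+\rho v_j),\qquad
\rho=\frac{100\,\langle\xi,u\rangle}{\sqrt N\,\|\xi\|_2},
\]
where the $g_j$ are independent standard Gaussian variables, independent of $u$
and $v$. By Hoeffding's inequality, $|\rho|\le1/200$ except with probability
$2e^{-c_4N}$. Condition on such a $u$. Ties have probability zero, so
$\zeta_j=\chi(g_j+\rho v_j)$ for a fixed function $\chi$ with $|\chi|\le1$. The
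variables $v_j\zeta_j$ are independent, with mean
$\frac12\mathbb E[\chi(g_j+\rho)-\chi(g_j-\rho)]$. In absolute value this is at
most the total variation distance between the unit-variance Gaussian laws with
means $\pm\rho$, hence at most $|\rho|\le1/200$. A second use of Hoeffding's
inequality proves the claim.

For a list of at most $e^{c_4N/2}$ starts and large $N$, we can therefore fix
$G,u,v$ such that both matrix bounds hold and every first update is blind.

\textbf{Step (4): blindness persists.} If $\zeta$ is blind, then
\[
\|A\zeta\|_2\le3N+100\,|\langle\zeta,v\rangle|\le4N .
\]
At most $N/100$ entries of $A\zeta$ can then reach $40\sqrt N$ in absolute
value. So the next $\xi$ has at most $N/100$ non-zero entries and is blind. The
same argument applies with $\xi$ and $\zeta$ exchanged. At the end of every
sweep we thus have
\[
H\ge-\theta N^{-2}\,\xi^\top A\zeta\ge-4\theta N^{-1/2}.
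\]
On the other hand, one atom per cell realizes $\xi=u$ and $\zeta=v$. Since
$u^\top Av\ge97N^{3/2}$, this gives $\lE(h)\le(80-97)\theta N^{-1/2}$. The gap
is at least $13c_3N^{-s-1/2}/\sqrt{\log N}$. It exceeds $\eps$ when $N$ is a
small constant multiple of $(\eps^{-2}/\log(1/\eps))^{1/(2s+1)}$, rounded down.
For small $c_2$, this $N$ satisfies
$c_4N/2\ge c_2\eps^{-\beta}/\log(1/\eps)$.
\end{proof}

For Lipschitz functions the exponent is $2/3$, whereas listing all distribution
functions on a grid of mesh $\eps$ has exponent $1$. The proof of (i) uses only
that each update is a minimizer. It therefore remains valid when each variable
also carries density bounds as in Theorem~\ref{th:main}.

An exact formula computable in polynomial time should not be expected for
$d\ge2$. If the first sum is removed from \eqref{eq:hard}, then $\lE(h)$ is
proportional to the maximum of $\xi^\top A\zeta$ over sign vectors, which is
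NP-hard to compute~\cite{AN}.

\section{Conclusions}

The extremizing distribution of a p-box can be read, point by point, from two
families of reflected paths. The function, the density bounds and the penalty
enter only through the measures that drive these paths. This is why one formula
covers all the cases above, with no analysis of local extrema. For independent
variables, the formula serves as the elementary step of a method whose number of
starts has been determined up to logarithmic factors in the exponent.

Two questions remain open.
\begin{itemize}
\item Shape constraints: unimodality, or a bound on the slope of the density,
links the values of the density at different points. Our transfers do not
preserve such constraints.
\item Other multivariate methods: Theorem~\ref{th:multi}(ii) concerns sweeps
from a list chosen before $h$ is known. It does not exclude a smaller exponent
for algorithms of another kind.
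\end{itemize}

\begin{thebibliography}{99}

\bibitem{AN} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's
inequality. \emph{SIAM J. Comput.}, 35, 2006.

\bibitem{Bach} F.~Bach. Learning with submodular functions: a convex
optimization perspective. \emph{Found. Trends Mach. Learn.}, 6, 2013.

\bibitem{BP} K.~Ball and A.~Pajor. The entropy of convex bodies with ``few''
extreme points. In \emph{Geometry of Banach Spaces}. Cambridge University Press,
1990.

\bibitem{BKR} K.~Burdzy, W.~Kang and K.~Ramanan. The Skorokhod problem in a
time-dependent interval. \emph{Stochastic Process. Appl.}, 119, 2009.
arXiv:0712.2863.

\bibitem{Chatterjee} S.~Chatterjee. Minmax trend filtering: generalizations of
total variation denoising via a pointwise formula. arXiv:2410.03041.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random
matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces},
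vol.~I. North-Holland, 2001.

\bibitem{Fujishige} S.~Fujishige. \emph{Submodular Functions and Optimization}.
Elsevier, second edition, 2005.

\bibitem{Girard} R.~Girard. Exact value functions and sensitivities for energy
storage by fast Legendre transforms. arXiv:2610.31213, 2026.

\bibitem{Johnson} N.~A. Johnson. A dynamic programming algorithm for the fused
lasso and $L_0$-segmentation. \emph{J. Comput. Graph. Statist.}, 22, 2013.

\bibitem{KK} I.~Kozine and V.~Krymsky. Enhancement of natural extension. In
\emph{Proceedings of ISIPTA'07}, 2007.

\bibitem{KLRS} L.~Kruk, J.~Lehoczky, K.~Ramanan and S.~Shreve. An explicit
formula for the Skorokhod map on $[0,a]$. \emph{Ann. Probab.}, 35, 2007.

\bibitem{Lesnik} D.~Lesnik. Intrinsic storage valuation by variational analysis.
arXiv:1506.06979, 2015.

\bibitem{LS} M.~Lifshits and E.~Setterqvist. Energy of taut strings accompanying
Wiener process. arXiv:1405.1651, 2014.

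\bibitem{LMM} R.~J. Lipton, E.~Markakis and A.~Mehta. Playing large games using
simple strategies. In \emph{ACM Conference on Electronic Commerce}, 2003.

\bibitem{Makovoz} Y.~Makovoz. Random approximants and neural networks.
\emph{J. Approx. Theory}, 85, 1996.

\bibitem{MD} I.~Montes and S.~Destercke. On extreme points of p-boxes and belief
functions. \emph{Ann. Math. Artif. Intell.}, 81, 2017.

\bibitem{SGH} M.~H.~H. Schoot Uiterkamp, M.~E.~T. Gerards and J.~L. Hurink. On a
reduction for a class of resource allocation problems. arXiv:2008.11829, 2020.

\bibitem{SX} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates,
metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput.
Math.}, 24, 2024.

\bibitem{TD} M.~C.~M. Troffaes and S.~Destercke. Probability boxes on totally
preordered spaces for multivariate modelling. \emph{Internat. J. Approx.
Reason.}, 52, 2011. arXiv:1103.1805.

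\bibitem{UD} L.~Utkin and S.~Destercke. Computing expectations with continuous
p-boxes: univariate case. \emph{Internat. J. Approx. Reason.}, 50, 2009.
arXiv:0906.1260.

\bibitem{VOI} \emph{The value of information and the distributionally robust
solution}. Preprint, arXiv:2612.39687, 2026.

\bibitem{VGJ} T.~Vidal, D.~Gribel and P.~Jaillet. Separable convex optimization
with nested lower and upper constraints. \emph{INFORMS J. Optim.}, 1, 2019.

\bibitem{Walley} P.~Walley. \emph{Statistical Reasoning with Imprecise
Probabilities}. Chapman and Hall, 1991.

\bibitem{YZ} K.~H. Yang and A.~K. Zentefis. Monotone function intervals: theory
and applications. \emph{Amer. Econ. Rev.}, 114, 2024.

\end{thebibliography}

\end{document}
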